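# PROJECTION METHODS WITH NEARLY LINEAR MEMORY AND QUASI-POLYNOMIAL COMPLEXITY FOR MULTIPLE-SETS SPLIT FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multiple-sets split feasibility problems with $m$ closed convex sets in dimension at most $n$, each given by a deterministic routine for its metric projection. Let $\varepsilon=n^{-k}$, where $n,k\ge2$. Suppose that the linear operator has norm at most one, and that $m$ and the norm of some solution are at most $1/\varepsilon$. We construct a randomized method that, with high probability, reaches residual $\varepsilon$ in $m^{O(1)}n^{O(\log k)}$ steps. It stores only $O(\log(mnk))$ vectors with $O(\log(1/\varepsilon))$-bit coordinates. No error bound, interior point or smoothness is assumed. The method extends to strongly monotone Lipschitzian variational inequalities over the $\varepsilon$-relaxed solution set, with the number of steps multiplied by the squared condition number.

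**Keywords.** Multiple-sets split feasibility problem; Metric projection; Variational inequality; Oracle complexity; Memory.

**2020 Mathematics Subject Classification.** 47J25, 90C25, 68Q25.

## 1. INTRODUCTION

Let $C_1,\dots,C_N\subset H_1$ and $Q_1,\dots,Q_M\subset H_2$ be nonempty closed convex sets in real Hilbert spaces, and let $A:H_1\to H_2$ be bounded and linear. The multiple-sets split feasibility problem (MSSFP) asks for a point of
$$\Gamma=\Big\{x\in\bigcap_{i=1}^N C_i:\ Ax\in\bigcap_{j=1}^M Q_j\Big\}.$$
The case $N=M=1$ is due to Censor and Elfving [1]. The general case, which models radiation therapy planning, appears in [2]. We write $m=N+M$ and measure infeasibility by
$$\operatorname{res}(x)=\max\Big\{\max_i d(x,C_i),\ \max_j d(Ax,Q_j)\Big\}.$$

Byrne's CQ algorithm [3] needs only projections and products with $A$ and $A^*$. Cheng, Srivastava and Yuan [4] combined it with a viscosity step:
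$$x_{t+1}=\alpha_t\gamma f(x_t)+(I-\alpha_t\eta B)y_t. \tag{1.1}$$
Here $y_t$ is obtained from $x_t$ by a simultaneous or a cyclic CQ step, $f$ is $\rho$-Lipschitzian, $B$ is strongly positive with coefficient $\delta$, and $\eta\delta>\gamma\rho$. With $F=\eta B-\gamma f$, the target of (1.1) is the point $x^*\in\Gamma$ satisfying
$$\langle Fx^*,x-x^*\rangle\ge0,\qquad\forall x\in\Gamma. \tag{1.2}$$

Such methods keep a few vectors in memory, however many sets there are. They are also slow. For the single constraint $x=0$ on the line, with $\gamma f\equiv1$, iteration (1.1) gives $x_{t+1}=\alpha_t$, and the method requires $\sum\alpha_t=\infty$. Rates for anchored methods under Hölder error bounds are studied in [5].

In dimension $n$, the known general methods offer a choice between speed and memory. Accelerated gradient methods [6] store a few vectors, and their guarantee for residual $\varepsilon$ is proportional to $1/\varepsilon$. The ellipsoid method [7] is polynomial in $m$, $n$ and $\log(1/\varepsilon)$, but it stores an $n\times n$ matrix. The recursive cutting-plane methods of [8] interpolate in memory, and their linear-memory version uses $(O(\log(1/\varepsilon)))^n$ queries.

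Woodworth and Srebro [9] asked whether such a trade-off is necessary. It is necessary for subgradient and separation oracles [10, 11, 12], which supply the kind of information used by the relaxed CQ algorithm [13]. In particular, Blanchard [11] considered a convex subset of the unit ball that contains an $\varepsilon$-ball, with $\varepsilon\ge\exp(-n^{o(1)})$. Against an adversarial separation oracle, a randomized method with fewer than $n^{1+a}$ bits, $a<1/4$, needs $n^{-2a}\varepsilon^{-2(1-4a)+o(1)}$ queries to find a point of the set.

In this paper we show that metric projections onto the individual sets avoid this barrier. For $\varepsilon=n^{-k}$ and suitably bounded data, Theorem 3.1 gives a randomized method that uses
$$m^{O(1)}n^{O(\log k)}\ \text{ steps}\qquad\text{and}\qquad O\big(n\log(1/\varepsilon)\log(mnk)\big)\ \text{ bits}.$$
Thus the exponent $k$ in the first-order bound $1/\varepsilon=n^k$ is replaced by $O(\log k)$, while the memory stays nearly linear in $n$ and logarithmic in the number of sets. We know of no earlier bound of this kind for general convex sets. Theorem 3.2 treats (1.2) over the relaxed set $\{\operatorname{res}\le\varepsilon\}$. The results are finite-dimensional, and they assume that an oracle repeats its answer when a request is repeated.

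The main new ingredient is Lemma 3.3. It shows that a rounding ellipsoid of a convex set need not be stored, because its entries can be recomputed from projections by a recursion of depth $O(\log k)$. The surrounding tools are classical: the method of centers [14], Macbeath regions [15], the Frank–Wolfe method [16], recomputation in the manner of Savitch [17], and two-point sampling [18]. Alternating an elementary iteration with a change of geometry follows the rescaling methods [19, 20, 21]. For determinants via traces and for linear algebra in small space, see [22, 23].

Section 2 describes the computational model and the auxiliary routines. Section 3 constructs the method and proves the theorems.

## 2. PRELIMINARIES

Throughout, $n,k\ge2$ are integers, $\dim H_1,\dim H_2\le n$, logarithms are to base two, and
$$\varepsilon=n^{-k},\qquad V=nk\log n .$$
The closed unit ball is $\mathbb B$. For a nonempty closed convex set $K$, we denote the metric projection by $P_K$, the support function by $h_K$, and the polar by $K^\circ=\{h_K\le1\}$.

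An *oracle call* specifies a rational vector, an integer $b$, and one of the mappings $P_{C_i},P_{Q_j},A,F$. It returns each coordinate of the value as a multiple of $2^{-b}$, with error at most $2^{-b}$. Identical requests receive identical answers. A *step* is an oracle call, a coin toss or a bit operation. *Memory* counts every stored bit, including requests, answers and retained coin tosses.

**Definition 2.1.**

(i) A number, vector or matrix is *short* if its entries are fractions with a common denominator, and the numerators and the denominator are bounded by $n^{O(k)}$. A short vector occupies $O(V)$ bits.

(ii) An error is *negligible* if it is at most $n^{-Ck}$, where the constant $C$ can be prescribed at will. This choice affects only the constants in $O(\cdot)$.

(iii) A deterministic computation is *cheap* if it takes $(nk)^{O(1)}$ steps and $O(V)$ bits. It is *cheap relative to a subroutine* if, in addition, it may call that subroutine $n^{O(1)}$ times. The latter number must not depend on $k$.

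(iv) A set $K\subset\mathbb R^n$ is *accessible* if it is nonempty, closed and convex, and a short approximation of $P_Ku$ with negligible error can be computed cheaply for every short $u$.

Constants in the conclusion of a lemma may depend on those in its hypotheses, and the bounds in the hypotheses are known to the routine. The constants in the theorems are absolute.

**Lemma 2.1.** (See [24].) *Let $K\subset\mathbb R^n$ be nonempty, closed and convex, and let $p=P_Ku$.*

*(i) For $x\in K$, we have $\langle u-p,x-p\rangle\le0$ and $\|x-p\|^2\le\|x-u\|^2-\|p-u\|^2$.*

*(ii) $P_K$ is nonexpansive and is the gradient of a convex function. Hence its Jacobian exists almost everywhere and is symmetric, with eigenvalues in $[0,1]$.*

*(iii) For $\nu>0$, the minimizer of $\frac12\|y-u\|^2+\nu h_K(y)$ is $y=u-\nu P_K(u/\nu)$, and $h_K(y)=\langle y,P_K(u/\nu)\rangle$.*

**Lemma 2.2.** *Let $K$ be accessible, and let $c$ and $R>0$ be short. Then $K-c$ and $K+R\mathbb B$ are accessible. So is $K\cap(c+R\mathbb B)$ if $c\in K$, and so is $K^\circ$ if $0\in K$.*

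*Proof.* Translation is immediate, and $P_{K+R\mathbb B}u=P_Ku+P_{R\mathbb B}(u-P_Ku)$.

The other two sets have the form $\{g\le0\}$. For the first, take $g(y)=\|y-c\|^2/R^2-1$ on $K$, $g=+\infty$ elsewhere, and $y_0=c$. For the second, take $g=h_K-1$ and $y_0=0$. In both cases $g\ge g(y_0)=-1$.

Let $y_\nu$ minimize $\frac12\|y-u\|^2+\nu g(y)$. In the first case
$$y_\nu=P_K\Big(\frac{R^2u+2\nu c}{R^2+2\nu}\Big),$$
and in the second it is given by Lemma 2.1(iii). Put $a=\|y_0-u\|$. Comparison with $y_0$ shows that $\|y_\nu-u\|\le a$, and that $g(y_\nu)\le-1/2$ for $\nu\ge a^2$.

Let $\zeta>0$ be short and negligible. By these formulas, $\nu\mapsto g(y_\nu)$ can be approximated cheaply and is $n^{O(k)}$-Lipschitzian on $[\zeta,a^2+1]$. We can therefore find $\nu$ with
$$g(y_\nu)\le\zeta,\qquad \nu g(y_\nu)\ge-\zeta .$$
Indeed, either $\nu=\zeta$ qualifies, or the function changes sign and bisection locates a point where it is sufficiently close to zero.

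Let $y^*$ be the projection of $u$ onto $\{g\le0\}$. This set contains $y_0$ and $(y_\nu+\zeta y_0)/(1+\zeta)$, so $\|y^*-u\|\le\min\{a,\|y_\nu-u\|+\zeta a\}$. Strong convexity now gives
$$\|y^*-y_\nu\|^2\le\|y^*-u\|^2-\|y_\nu-u\|^2-2\nu g(y_\nu)\le2\zeta(a^2+1).\qquad\square$$

**Lemma 2.3.** *Let $K\subset n^{O(k)}\mathbb B$ be accessible. Suppose that $K$ contains a ball $z+r\mathbb B$, where $r>0$ is short and $z$ can be computed cheaply with negligible error. For short $w$, one can cheaply compute a dyadic point belonging to $K$ that maximizes $\langle w,\cdot\rangle$ on $K$ up to a negligible error. The dyadic mesh depends only on the accuracy and on the bounds for $K$, $r$ and $\|w\|$.*

*Proof.* For $p=P_K(tw)$ and $x\in K$, Lemma 2.1(i) gives $\langle w,x-p\rangle\le\langle p,x-p\rangle/t$. This is negligible for a suitable $t=n^{O(k)}$. For a short negligible $\lambda>0$, the point $(1-\lambda)p+\lambda z$ is the center of a ball of radius $\lambda r$ in $K$. Compute it with error less than $\lambda r$. $\square$

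**Lemma 2.4.** *Let a deterministic subroutine supply the entries of a short $n\times n$ matrix $G$. The following can be computed cheaply relative to it, with negligible error:*

*(i) $G^{-1}v$ for short $v$, provided that $\|G^{-1}\|\le n^{O(k)}$;*

*(ii) any entry of the Cholesky factor of $G$, provided that $G$ is symmetric and positive definite.*

*Proof.* We first compute determinants exactly. After clearing the denominator, $\det G$ is an integer with $O(V)$ bits. Take the first $n$ primes exceeding $n$, and raise each to a power with $O(k\log n)$ bits, so that the product of these moduli exceeds twice the bound for $|\det G|$.

For each modulus, compute $\operatorname{tr}G^j=\sum_i\langle e_i,G^je_i\rangle$, $1\le j\le n$, by repeated matrix-vector multiplication. Newton's identities then give $\det G$ for that modulus, since $1,\dots,n$ are invertible. The Chinese remainder theorem recovers $\det G$. This uses $O(V)$ bits and $O(n^5)$ requests for entries. The same procedure applies to minors.

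Part (i) follows from Cramer's rule, applied to one coordinate at a time. For (ii), the entry in position $(i,j)$, $i\ge j$, is $\Delta_{ij}/\sqrt{\Delta_{j-1,j-1}\Delta_{jj}}$. Here $\Delta_{ij}$ is the minor with rows $1,\dots,j-1,i$ and columns $1,\dots,j$, and $\Delta_{00}=1$. $\square$

**Lemma 2.5.** (Frank–Wolfe method.) *Let $W\subset\kappa\mathbb B$ be closed and convex, with $0\in W$, and let $g\in\mathbb R^n$. Put $z_0=0$ and*
$$z_{j+1}=\frac{j}{j+2}z_j+\frac2{j+2}v_j,$$
*where $v_j\in W$ maximizes $\langle g-z_j,\cdot\rangle$ on $W$ up to $\zeta$. Then $\|z_j-P_Wg\|^2\le16\kappa^2/(j+2)+2\zeta$ for $j\ge1$.*

*Proof.* Let $a_j=\frac12\|z_j-g\|^2-\frac12d(g,W)^2$ and $\lambda=2/(j+2)$. Expanding the square and using convexity gives $a_{j+1}\le(1-\lambda)a_j+\lambda\zeta+2\lambda^2\kappa^2$. By induction, $a_j\le8\kappa^2/(j+2)+\zeta$ for $j\ge1$. Apply Lemma 2.1(i). $\square$

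## 3. MAIN RESULTS

Let $W=-W\subset\mathbb R^n$ be a compact convex set with nonempty interior. We call a square matrix $X$ a *$\kappa$-frame* of $W$ if
$$X\mathbb B\subset W\subset\kappa X\mathbb B .$$
We shall use the elementary implication
$$\|S^{-1}(\widehat S-S)\|\le\tfrac12\quad\Longrightarrow\quad\tfrac12S\mathbb B\subset\widehat S\mathbb B\subset\tfrac32S\mathbb B. \tag{3.1}$$

The first lemma improves a frame by means of a matrix whose columns can be estimated separately.

**Lemma 3.1.** *Let $I$ be a $\kappa$-frame of $W$, and put $t=\lceil\sqrt\kappa\,\rceil$. Let $g$ be uniform on $[-t,t]^n$, and let $g^{(j)}$ be $g$ with its $j$th coordinate replaced by $t$. Define $S$ by*
$$Se_j=e_j+\mathbb E\,P_Wg^{(j)}.$$
*If $\|\widehat S-S\|\le1/2$, then $\widehat S/(3n)$ is a $6n^3\sqrt\kappa$-frame of $W$.*

*Proof.* Let $\Theta$ be the mean of the Jacobian of $P_W$ over the cube. It is symmetric, with eigenvalues in $[0,1]$. Integrating in the $j$th coordinate and using that $P_W$ is odd, we get $t\Theta e_j=\mathbb E\,P_Wg^{(j)}$. Thus $S=I+t\Theta$, and
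$$\|S^{-1}\|\le1,\qquad\|S^{-1}\Theta\|\le1/t .$$
The columns of $S$ lie in $2W$, so $S\mathbb B\subset2\sqrt n\,W$.

Let $x\in W$. Applying Lemma 2.1(i) to $x$ and $-x$, we have, for every $u$,
$$|\langle u-P_Wu,x\rangle|\le\langle u-P_Wu,P_Wu\rangle\le\|u\|^2/4 .$$
Take $u=g^{(j)}$ and average. Since $\mathbb E\,g^{(j)}=te_j$, we obtain $|\langle(I-\Theta)e_j,x\rangle|\le nt/4$. The symmetry of $\Theta$ yields $\|(I-\Theta)x\|\le n^{3/2}t/4$. Therefore
$$\|S^{-1}x\|\le\|S^{-1}(I-\Theta)x\|+\|S^{-1}\Theta x\|\le\frac{n^{3/2}t}4+\frac\kappa t\le n^{3/2}\sqrt\kappa .$$
Hence $W\subset n^{3/2}\sqrt\kappa\,S\mathbb B$, and (3.1) completes the proof. $\square$

For a closed convex set $K$ and $c\in K$, define
$$K(c,R)=K\cap(c+R\mathbb B),\qquad W(c,R,r)=K(c,R)-K(c,R)+r\mathbb B. \tag{3.2}$$
The second set describes $K$ near $c$ between the scales $r$ and $R$. The next lemma joins two adjacent ranges of scales.

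**Lemma 3.2.** *Let $0<r\le s\le R/2$, and let $X_1$ be a $\kappa$-frame of $W(c,R,s)$. Suppose that $x_j,x_j'\in K(c,R)$ and $z_j\in s\mathbb B$ satisfy*
$$\|X_1^{-1}(x_j-x_j'+z_j)-e_j\|\le\frac1{2n},\qquad 1\le j\le n. \tag{3.3}$$
*Let $Y$ have columns $x_j-x_j'$, and put*
$$c'=\frac c2+\frac1{4n}\sum_{j=1}^n(x_j+x_j').$$
*Let $X_2$ be a $\kappa$-frame of $W(c',s,r)$, and let $L$ be the Cholesky factor of $YY^*+X_2X_2^*$. Then $\|L^{-1}\|\le11n\kappa^2/r$. If $\|L^{-1}(\widehat L-L)\|\le1/2$, then $\widehat L/(3n)$ is a $66n^2\kappa^2$-frame of $W(c,R,r)$.*

*Proof.* Write $K_0=K(c,R)$, $K_1=K(c',s)$ and $W=W(c,R,r)$. We have $c'\in K_0$ and $\|c'-c\|\le R/2$, so $K_1\subset K_0$. Consequently,
$$Y\mathbb B\cup X_2\mathbb B\subset L\mathbb B\subset Y\mathbb B+X_2\mathbb B\subset(\sqrt n+1)W\subset2nW. \tag{3.4}$$

By (3.3) and (3.1), $X_1\mathbb B\subset2Y\mathbb B+2ns\mathbb B$. Let $x\in K_0$. Since $x-c'\in\kappa X_1\mathbb B$, we can write
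$$x-c'=2\kappa Yu+e,\qquad\|u\|\le1,\quad\|e\|\le2\kappa ns .$$
The point
$$c'-\frac{Yu}{4n}=\frac c2+\frac1{4n}\sum_j\big((1-u_j)x_j+(1+u_j)x_j'\big)$$
belongs to $K_0$. With $\lambda=1/(1+8\kappa n)$, it follows that
$$c'+\lambda e=\lambda x+(1-\lambda)\Big(c'-\frac{Yu}{4n}\Big)\in K_0 .$$
As $\|\lambda e\|\le s$, this point lies in $K_1$. Hence $K_0-K_0\subset4\kappa Y\mathbb B+9\kappa n(K_1-K_1)$. Adding $r\mathbb B$, we obtain
$$r\mathbb B\subset W\subset4\kappa Y\mathbb B+9n\kappa^2X_2\mathbb B\subset11n\kappa^2L\mathbb B .$$
Together with (3.4) and (3.1), this proves both assertions. $\square$

From now on, $\kappa_0=(42n^5)^2$.

**Lemma 3.3.** *Let $K\subset n^{O(k)}\mathbb B$ be accessible, let $r_0>0$ be short, and let $1\le J\le(nk)^{O(1)}$ be an integer. There is a deterministic routine that, given a table of $O(JV)$ bits, supplies any requested entry of a short dyadic matrix $X$. It takes $n^{O(\log k)}$ steps and $O(V\log k)$ bits besides the table. If the table is uniformly random, then, with probability at least $1-O(k)e^{-J/8}$, $X$ is a $\kappa_0$-frame of $K-K+3r_0\mathbb B$.*

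*Proof.* We use the notation (3.2) for the set $K^+=K+r_0\mathbb B$. All centers will be short points of $K^+$, and all radii will be short and at least $r_0$. There are four steps.

**Step 1.** We compute projections in the coordinates of a frame.

The set $K^+(c,R)$ is accessible by Lemma 2.2. It contains the ball of radius $r_0/2$ about $(c+P_Kc)/2$, so Lemma 2.3 applies to it. By treating the three summands of $W=W(c,R,r)$ separately, we can cheaply maximize a linear function over $W$, up to a negligible error.

Let a subroutine supply a short $\kappa$-frame $X$ of $W$, where $\kappa\le n^{O(1)}$. Then $\|X^{-1}\|\le\kappa/r$. Apply Lemma 2.5 to $X^{-1}W$. Keep the three summands of the iterate in the original coordinates, and compute the linear functions by Lemma 2.4(i). For $\theta=n^{-O(1)}$ and short $g$, after $n^{O(1)}$ iterations we obtain $x,x'\in K^+(c,R)$ and $z\in r\mathbb B$ with
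$$\|X^{-1}(x-x'+z)-P_{X^{-1}W}\,g\|\le\theta. \tag{3.5}$$
The convex combinations are formed exactly: after $j$ iterations their weights have the common denominator $j(j+1)$. The computation is cheap relative to $X$.

**Step 2.** We improve a frame using a stored seed.

Let $S$ be the matrix of Lemma 3.1 for $X^{-1}W$. Let $q$ be a power of two, and identify the field $\mathbb F_q$ with the midpoints of $q$ equal subintervals of $[-t,t]$. A *seed* is a pair $(a,a')\in\mathbb F_q^n\times\mathbb F_q^n$. For a uniform seed, the $q$ vectors $a+\lambda a'$, $\lambda\in\mathbb F_q$, are uniform and pairwise independent.

Define $\widehat S$ by replacing the expectation in Lemma 3.1 with the average over these vectors, evaluating the projections by (3.5). In each column, the discretization of the cube causes an error of at most $2t\sqrt n/q$, and the inexact projections cause an error of at most $2\theta$. By pairwise independence, the sampling error has expected squared Frobenius norm at most $n\kappa^2/q$. We may therefore choose $q,1/\theta\le n^{O(1)}$ so that
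$$\|\widehat S-S\|_F\le1/8$$
with probability at least $3/4$. Call such a seed *good*. A seed has $O(n\log n)$ bits. Once it is fixed, each entry of $\widehat S$ is computed cheaply relative to $X$.

Given $J$ independent seeds, select the first one whose matrix is within Frobenius distance $1/4$ of the matrices of more than half of the seeds. The distances are accumulated entry by entry. By Hoeffding's inequality, more than half of the seeds are good, except with probability at most $e^{-J/8}$. In that case every good seed is eligible, and every eligible seed satisfies $\|\widehat S-S\|_F\le3/8$.

Round $X\widehat S/(3n)$ to a dyadic grid so finely that this changes $\widehat S$ by at most $1/8$. By Lemma 3.1, the result is a $6n^3\sqrt\kappa$-frame of $W$. We call this operation an *improvement*.

**Step 3.** We construct a $\kappa_0$-frame of $W(c,R,r)$ when $R/r=n^{2^\ell}$, by induction on $\ell$.

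For $\ell=0$, take $rI$. For $\ell\ge1$, put $s=rn^{2^{\ell-1}}\le R/2$ and proceed as follows.

1. Construct a $\kappa_0$-frame $X_1$ of $W(c,R,s)$.
2. Apply Step 1 to $X_1$ with $g=e_j$. Since $e_j\in X_1^{-1}W(c,R,s)$, this gives (3.3), and hence $Y$ and $c'$.
3. Construct a $\kappa_0$-frame $X_2$ of $W(c',s,r)$.
4. Form the frame of Lemma 3.2 by Lemma 2.4(ii), and improve it twice.

The three frames in item 4 have constants at most
$$66n^2\kappa_0^2,\qquad49n^4\kappa_0,\qquad42n^5\sqrt{\kappa_0}=\kappa_0 .$$
This closes the induction. Here "constructing" a frame means only selecting the seeds of its improvements. No matrix is stored.

At the top level, take $r=r_0$, take for $c$ an approximation of $P_K0$ lying in $K^+$, and choose $\ell\ge1$ with $2^\ell=O(k)$ and $R\ge\operatorname{diam}K^+$. Then $W(c,R,r)=K-K+3r_0\mathbb B$.

There are $O(k)$ improvements. Give each its own $J$ seeds from the table, which therefore has $O(kJn\log n)=O(JV)$ bits. The input to an improvement depends only on the seeds of earlier ones, so the probability estimate follows from a union bound.

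**Step 4.** We bound the cost.

Precision does not accumulate through the recursion. All radii, frames and inverse frames satisfy common bounds $n^{O(k)}$. Hence all dyadic grids can be fixed independently of the level. The common denominator of the centers gains at most a further factor $2$ per level, so all stored vectors are short with uniform constants.

Suppose that the seeds have been selected. To evaluate an entry at level $\ell$, first recompute and hold $c'$. Then recompute entries of $Y$ and $X_2$ whenever they are requested. This is a composition of a bounded number of relatively cheap computations. The number of steps $T_\ell$ and the workspace $U_\ell$ thus satisfy
$$T_\ell\le n^{O(1)}T_{\ell-1}+(nk)^{O(1)},\qquad U_\ell\le U_{\ell-1}+O(V).$$
Since $k\le n^{\log k}$, we get $T_\ell\le n^{O(\log k)}$ and $U_\ell=O(V\log k)$.

The routine first selects all seeds in the order of Step 3, holding one center per level and recording the selected indices. This takes $kJ^2n^{O(1)}$ evaluations and $O(k\log(2J))$ further bits. It then evaluates the requested entry. If a bad table leads to an undefined operation or to exceeding these bounds, it returns zero. $\square$

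We now turn to the MSSFP. Assume that
$$\|A\|\le1,\qquad m\le1/\varepsilon,\qquad\operatorname{res}(0)\le1/\varepsilon. \tag{3.6}$$
Given the first condition, the last one holds whenever $\Gamma$ meets $\varepsilon^{-1}\mathbb B$. By adding unconstrained coordinates, we may suppose that $H_1=H_2=\mathbb R^n$.

Let $\widetilde A$ be the short matrix whose columns are the oracle's answers for $Ae_j$, at a precision such that $\|\widetilde A-A\|\le\varepsilon^2/18$. List the pairs $(I,C_i)$ and $(\widetilde A,Q_j)$ as $(E_i,D_i)$, $1\le i\le m$, and add $(E_0,D_0)=(I,\varepsilon^{-1}\mathbb B)$. Define
$$\phi_i(x)=d(E_ix,D_i),\qquad\phi=\max_{0\le i\le m}\phi_i,\qquad\phi^*=\min\phi .$$
The function $\phi$ is convex, coercive and $2$-Lipschitzian.

**Lemma 3.4.** *There is an integer $\beta\le(mn)^{O(1)}$ with the following property. Let $x$, $s\le2/\varepsilon$ and $\sigma_0>0$ be short, with $\phi(x)\le s-\sigma_0$, and let $J$ be as in Lemma 3.3. Using $m^{O(1)}n^{O(\log k)}$ steps and $O(V(J+\log k))$ bits, one can find $\bar x$ such that*
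$$s-\phi(\bar x)\ge\frac{s-\phi^*}{\beta},$$
*except with probability $(mnk)^{O(1)}e^{-J/8}$. The vector $\bar x-x$ lies on a grid whose mesh is short and independent of $x$ and $s$.*

*Proof.* Let $\Omega=\{\phi\le s\}\subset3\varepsilon^{-1}\mathbb B$. We move $x$ inside $\Omega$ so as to enlarge its Macbeath region
$$\mathcal M_x=(\Omega-x)\cap(x-\Omega)\subset3\varepsilon^{-1}\mathbb B .$$

**Step 1.** We bound the number of moves.

Put $\tau=1/(8n)$. A *move* replaces $x$ by $x'=x+\tau w$, where $x+w\in\Omega$ and $\tau w\notin\mathcal M_x$. By convexity, $\mathcal M_{x'}$ contains both sets $(1-2\tau)\mathcal M_x\pm\tau w$. They are disjoint because $\tau w\notin\mathcal M_x$. Hence
$$\operatorname{vol}\mathcal M_{x'}\ge2(1-2\tau)^n\operatorname{vol}\mathcal M_x\ge\tfrac32\operatorname{vol}\mathcal M_x .$$
Initially $\mathcal M_x\supset\frac12\sigma_0\mathbb B$. The number $j$ of moves therefore satisfies $(3/2)^j\le(6/(\varepsilon\sigma_0))^n$, so $j=O(nk\log n)$.

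Also $s-\phi(x')\ge(1-\tau)(s-\phi(x))$, and $(1-\tau)^j\ge(2/3)^{j/n}$. Thus, at all times,
$$s-\phi(x)\ge\sigma:=\varepsilon\sigma_0^2/6. \tag{3.7}$$

**Step 2.** We obtain a frame of $\mathcal M_x$.

Let $K_i=(D_i+s\mathbb B-E_ix)^\circ$. By (3.7) and Lemma 2.2, $K_i$ is accessible and lies in $\sigma^{-1}\mathbb B$. By the bipolar theorem, the norm with unit ball $\mathcal M_x$ is
$$|w|_x=\max_i\max\{h_{K_i}(E_iw),\,h_{K_i}(-E_iw)\}.$$

Draw one fresh table and use it for all $i$ in Lemma 3.3, with $r_0=\varepsilon/18$. Except with probability $O(mk)e^{-J/8}$, the resulting matrices satisfy
$$\|X_i^*v\|\le h_{K_i}(v)+h_{K_i}(-v)+3r_0\|v\|\le\kappa_0\|X_i^*v\|$$
for all $i$ and $v$. Moreover, $3r_0\|E_iw\|\le\varepsilon\|w\|/3\le|w|_x$. So $G=\sum_iE_i^*X_iX_i^*E_i$ satisfies
$$\kappa_0^{-1}|w|_x\le\langle Gw,w\rangle^{1/2}\le3m|w|_x .$$
An entry of $G$ is computed by visiting the sets in turn and reusing the workspace.

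Let $L$ be the Cholesky factor of $G$. Lemma 2.4 supplies the entries of a dyadic approximation $T$ of $(L^*)^{-1}/(2\kappa_0)$. By (3.1), $T$ is a $\kappa_1$-frame of $\mathcal M_x$, where $\kappa_1=12m\kappa_0$.

**Step 3.** Put $\Lambda=8n\kappa_1$, $R=4n(\Lambda+1)$ and $U=T^{-1}(\Omega-x)$. We find a move whenever $U\not\subset R\mathbb B$.

For each index $j$ and sign $\varsigma=\pm1$, start from $u=0$ and repeat the following at most $2R^2+1$ times.

- If $\varsigma u_j\le\Lambda$, put $a=-\varsigma e_j$.
- Otherwise, compute the numbers $\phi_i(x+Tu)$ with negligible error. If all computed values are at most $s-\sigma/4$, return $w=Tu$. If not, let $a$ be the gradient of $u\mapsto\phi_i(x+Tu)$ for a violating index $i$.
- Replace $u$ by $u-a/(4\|a\|)$, rounded to a fixed dyadic grid with negligible error. If the computed norm of $a$ is below $\min\{1,\sigma\}/(4R)$, abandon this pair $(j,\varsigma)$ instead.

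For a violating index, $\phi_i(v)\ge s-\sigma/3\ge2\sigma/3$ at $v=x+Tu$. So the gradient $T^*E_i^*(E_iv-P_{D_i}E_iv)/\phi_i(v)$ exists and can be computed with negligible error. A returned vector $w$ defines a move, since $x+w\in\Omega$ and $\|\tau u\|>\kappa_1$.

Suppose that $U\not\subset R\mathbb B$. As $U$ is convex and contains $\mathbb B$, it contains a point $u^0$ of norm $R$. Choose $(j,\varsigma)$ with $\varsigma u_j^0\ge4(\Lambda+1)$, and put $u^*=u^0/4$. The ball $u^*+\frac14\mathbb B$ lies in $\frac12U$. By (3.7), each of its points $u'$ satisfies
$$\varsigma u_j'>\Lambda,\qquad\phi(x+Tu')\le s-\sigma/2 .$$
Consequently $\langle a,u-u'\rangle\ge0$ in the first case above, and $\langle a,u-u'\rangle\ge\sigma/6$ in the second. While $\|u-u^*\|\le R/4$, the latter inequality gives $\|a\|\ge\sigma/(2R)$, so the pair is not abandoned.

Taking $u'=u^*+a/(4\|a\|)$ gives $\langle a,u-u^*\rangle\ge\|a\|/4$. An exact update therefore decreases $\|u-u^*\|^2$ by at least $1/16$, and a rounded update decreases it by at least $1/32$. Its initial value is $R^2/16$, so a move is returned within the allotted number of iterations.

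**Step 4.** Repeat Steps 2 and 3 until no move is found, and call the final point $\bar x$. Then
$$\Omega-\bar x\subset RT\mathbb B\subset R\mathcal M_{\bar x}.$$
If $y$ minimizes $\phi$, then $y'=\bar x-(y-\bar x)/R$ belongs to $\Omega$, and $\bar x=(y+Ry')/(R+1)$. Convexity gives the asserted inequality with $\beta=R+1$.

The procedure requests $(mnk)^{O(1)}$ entries from Lemma 3.3. Besides the workspace of that lemma, it holds one table and $O(V)$ bits. Every increment $\tau Tu$ lies on a fixed grid. A union bound over the moves gives the stated probability. $\square$

**Theorem 3.1.** *Let $n,k\ge2$, $\varepsilon=n^{-k}$ and $\dim H_1,\dim H_2\le n$. Let an MSSFP with $m$ sets be given by the oracles of Section 2, and assume (3.6). There is a randomized method that uses*
$$m^{O(1)}n^{O(\log k)}\ \text{steps}\qquad\text{and}\qquad O\big(n\log(1/\varepsilon)\log(mnk)\big)\ \text{bits of memory}$$
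*and, with probability at least $1-\varepsilon$, returns a point $x$ with*
$$\operatorname{res}(x)\le\varepsilon+\min_{\|y\|\le1/\varepsilon}\operatorname{res}(y).$$
*In particular, $\operatorname{res}(x)\le\varepsilon$ if the problem has a solution of norm at most $1/\varepsilon$.*

*Proof.* Put $\sigma_0=\varepsilon/(16\beta)$. Start from $x=0$ and $s=2/\varepsilon$, and repeat the following stage.

1. Replace $x$ by the point $\bar x$ of Lemma 3.4.
2. Compute $\Delta$ with $|\Delta-(s-\phi(x))|\le\sigma_0$.
3. If $\Delta\le4\sigma_0$, stop. Otherwise replace $s$ by a multiple $s'$ of $\sigma_0$ in $[s-\Delta/2,\ s-\Delta/4]$.

Suppose that all calls of Lemma 3.4 succeed. If a stage does not stop, then $s'-\phi(x)\ge\Delta/2-\sigma_0\ge\sigma_0$, so the next call is legitimate. Since $s-\phi(x)\le5\Delta/4$, we also have
$$s'-\phi^*\le\Big(1-\frac1{5\beta}\Big)(s-\phi^*).$$
There are therefore $O(\beta\log(\beta/\varepsilon))\le(mnk)^{O(1)}$ stages. The points $x$ stay on one grid and remain short. At termination,
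$$\phi(x)-\phi^*\le s-\phi^*\le\beta(s-\phi(x))\le5\beta\sigma_0\le\varepsilon/3 .$$
On $3\varepsilon^{-1}\mathbb B$, replacing $A$ by $\widetilde A$ changes the residual by at most $\varepsilon/6$. Hence $\operatorname{res}(x)$ exceeds the minimum in the statement by at most $2\varepsilon/3$.

For a suitable $J=O(\log(mnk))$, all calls succeed with probability at least $1/2$. This value of $J$ is admissible because $m\le n^k$, and it gives the stated resource bounds. A run that exceeds these bounds or meets an undefined operation is aborted.

Finally, perform $\lceil\log(1/\varepsilon)\rceil$ independent runs. Evaluate each residual to within $\varepsilon/6$, and keep the best point found so far. $\square$

We next treat the variational inequality. Multiplying $F$ by a positive constant does not change (1.2), so we assume that $F$ is $1$-Lipschitzian and $\mu$-strongly monotone. For the operator of [4], this normalization gives
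$$\mu=\frac{\eta\delta-\gamma\rho}{\eta\|B\|+\gamma\rho}.$$
Let $\Gamma_\varepsilon=\{\operatorname{res}\le\varepsilon\}$, and let $x_\varepsilon$ be the unique solution of (1.2) with $\Gamma_\varepsilon$ in place of $\Gamma$.

**Theorem 3.2.** *In the setting of Theorem 3.1, suppose that $\Gamma$ meets $\varepsilon^{-1}\mathbb B$. Let $F:H_1\to H_1$ be $1$-Lipschitzian and $\mu$-strongly monotone, where $\mu\in[\varepsilon,1]$ is known, and let $\|F0\|\le1/\varepsilon$. There is a randomized method that uses*
$$\mu^{-2}m^{O(1)}n^{O(\log k)}\ \text{steps}\qquad\text{and}\qquad O\big(n\log(1/\varepsilon)\log(mnk)\big)\ \text{bits of memory}$$
*and, with probability at least $1-\varepsilon$, returns a point $x$ with $\|x-x_\varepsilon\|\le\varepsilon$.*

*Proof.* For the analysis, fix $p\in\Gamma$ with $\|p\|\le1/\varepsilon$.

**Step 1.** We compute $P_{\Gamma_\varepsilon}u$ with negligible error, for short $u$.

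For short $a\ge0$, consider the MSSFP with the sets $C_i+\varepsilon\mathbb B$ and $u+a\mathbb B$ in $H_1$, and $Q_j+\varepsilon\mathbb B$ in $H_2$. Its oracles are provided by Lemma 2.2. Apply Theorem 3.1 with accuracy $\zeta=n^{-Ck}$, where $C$ is a large constant. Evaluate the residual of the output to within $\zeta$, and accept $a$ if the computed value is at most $2\zeta$.

Unless a call fails, every tested radius $a\ge d(u,\Gamma_\varepsilon)$ is accepted. Bisection, started from a short upper bound for $\|u\|+1/\varepsilon$, therefore produces a point $x$ with
$$\|x-u\|\le d(u,\Gamma_\varepsilon)+4\zeta,\qquad\operatorname{res}(x)\le\varepsilon+3\zeta .$$
Put $\lambda=3\zeta/\varepsilon$ and $x'=(1-\lambda)x+\lambda p$. Convexity of the residual gives $x'\in\Gamma_\varepsilon$, and $\|x'-x\|$ is negligible. By Lemma 2.1(i),
$$\|x'-P_{\Gamma_\varepsilon}u\|^2\le\|x'-u\|^2-d(u,\Gamma_\varepsilon)^2,$$
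which is negligible as well.

**Step 2.** We iterate the projection.

Decreasing $\mu$ by at most a factor two, we may assume that it is short. The mapping $P_{\Gamma_\varepsilon}(I-\mu F)$ has fixed point $x_\varepsilon$ and Lipschitz constant at most $\sqrt{1-\mu^2}\le1-\mu^2/2$. Strong monotonicity gives $\|x_\varepsilon-p\|\le\|Fp\|/\mu$, so $\|x_\varepsilon\|=O(\varepsilon^{-2})$.

Iterate this mapping from zero on a fixed grid, using Step 1, with error at most $\mu^2\varepsilon/4$ per iteration. After $j$ iterations, the distance to $x_\varepsilon$ is at most
$$(1-\mu^2/2)^j\|x_\varepsilon\|+\varepsilon/2 .$$
Thus all iterates are short, and $O(\mu^{-2}\log(1/\varepsilon))$ iterations suffice. Theorem 3.1 is called $O(\mu^{-2}\log(1/\varepsilon)\log(1/\zeta))$ times, each time with failure probability at most $\zeta$. For large $C$, the total failure probability is at most $\varepsilon$. $\square$

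**Corollary 3.1.** *Let $\dim H_1,\dim H_2\le n$, $\Gamma\ne\emptyset$ and $\|A\|\le1$, and let $F$ be $1$-Lipschitzian and $\mu$-strongly monotone with $\mu$ known. Choose $k_0$ so large that Theorem 3.2 applies, and run its method for $k=k_0,2k_0,4k_0,\dots$. Let $x^{(t)}$ be the last output available after $t$ steps. Then $x^{(t)}$ converges almost surely to the solution $x^*$ of (1.2).*

*Suppose, in addition, that on each bounded set $d(x,\Gamma)\le C\operatorname{res}(x)^\theta$ for some $C,\theta>0$. This holds whenever all the sets are semialgebraic. Then, almost surely,*
$$\|x^{(t)}-x^*\|\le\exp\big(-t^{c/\log n}\big)$$
*for all large $t$, where $c>0$ is an absolute constant.*

*Proof.* The two variational inequalities and strong monotonicity give
$$\mu\|x_\varepsilon-x^*\|^2\le\langle Fx^*,x^*-x_\varepsilon\rangle\le\|Fx^*\|\,d(x_\varepsilon,\Gamma).$$
The first inequality shows that the points $x_\varepsilon$ are bounded. Their cluster points as $\varepsilon\to0$ lie in $\Gamma$, so $x_\varepsilon\to x^*$. Under the error bound, $\|x_\varepsilon-x^*\|=O(\varepsilon^{\theta/2})$. For semialgebraic sets, the error bound is the Łojasiewicz inequality for two continuous semialgebraic functions with the same zeros on a compact ball [25].

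By the Borel–Cantelli lemma, almost surely all but finitely many runs succeed. The runs up to $k$ take at most $C'k^{O(\log n)}$ steps in total, where $C'$ depends on $m$ and $\mu$. Substituting $\varepsilon=n^{-k}$ proves the rate. $\square$

**Remark 3.1.** These are complexity results. The exponents are large, and we do not claim that the method is competitive in practice. The only superpolynomial factor comes from the depth of the recursion in Lemma 3.3, and the only use of randomness is in estimating the averages of Lemma 3.1. We do not know whether the same memory bound allows a number of steps polynomial in $m$, $n$ and $k$, or a deterministic method with the present bound.

## REFERENCES

[1] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221-239.

[2] Y. Censor, T. Elfving, N. Kopf, T. Bortfeld, The multiple-sets split feasibility problem and its applications for inverse problems, Inverse Probl. 21 (2005), 2071-2084.

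[3] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002), 441-453.

[4] Q. Cheng, R. Srivastava, Q. Yuan, Hybrid iterative methods for multiple sets split feasibility problems, Appl. Set-Valued Anal. Optim. 1 (2019), 135-147.

[5] P. Barros, V. Guigues, R. Behling, L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451 (2026).

[6] Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004.

[7] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, Berlin, 1988.

[8] M. Blanchard, J. Zhang, P. Jaillet, Memory-constrained algorithms for convex optimization, Adv. Neural Inf. Process. Syst. 36 (2023).

[9] B. Woodworth, N. Srebro, Open problem: The oracle complexity of convex optimization with limited memory, Proc. Conference on Learning Theory (2019), 3202-3210.

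[10] A. Marsden, V. Sharan, A. Sidford, G. Valiant, Efficient convex optimization requires superlinear memory, Proc. Conference on Learning Theory (2022).

[11] M. Blanchard, Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems, Proc. IEEE Symposium on Foundations of Computer Science (2024).

[12] J. Yu, M. Blanchard, Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems, arXiv:2611.29320 (2026).

[13] Q. Yang, The relaxed CQ algorithm solving the split feasibility problem, Inverse Probl. 20 (2004), 1261-1266.

[14] P. Huard, Resolution of mathematical programming with nonlinear constraints by the method of centres, in: J. Abadie (ed.), Nonlinear Programming, North-Holland, Amsterdam, 1967.

[15] A.M. Macbeath, A theorem on non-homogeneous lattices, Ann. of Math. 56 (1952), 269-293.

[16] M. Frank, P. Wolfe, An algorithm for quadratic programming, Naval Res. Logist. Quart. 3 (1956), 95-110.

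[17] W.J. Savitch, Relationships between nondeterministic and deterministic tape complexities, J. Comput. System Sci. 4 (1970), 177-192.

[18] B. Chor, O. Goldreich, On the power of two-point based sampling, J. Complexity 5 (1989), 96-106.

[19] J. Dunagan, S. Vempala, A simple polynomial-time rescaling algorithm for solving linear programs, Math. Program. 114 (2008), 101-114.

[20] A. Belloni, R.M. Freund, Projective re-normalization for improving the behavior of a homogeneous conic linear system, Math. Program. 118 (2009), 279-299.

[21] S. Chubanov, A polynomial projection algorithm for linear feasibility problems, Math. Program. 153 (2015), 687-713.

[22] L. Csanky, Fast parallel matrix inversion algorithms, SIAM J. Comput. 5 (1976), 618-623.

[23] Y. Liu, H.-A. Nguyen, J. Yang, Numerical linear algebra in linear space, preprint (2025).

[24] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, Cham, 2017.

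[25] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.
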